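# Common Descent Directions Have No Polynomial-Size Formula by Radicals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two criteria, a direction along which both decrease can be written in closed form in terms of the gradients. We prove that such formulas cannot remain short as the number $m$ of criteria grows. We allow real constants, arithmetic operations, radicals, absolute values, maxima and case distinctions, nested arbitrarily. A repeated subexpression is counted each time, and an $e$-th root counts $e$. If such a formula returns a common descent direction for every family of $m$ gradients in $\mathbb R^n$, $n\ge m$, that admits one, then its size is at least $2^{cm^{1/5}}$. For $n=m$ and any fixed positive nesting depth, the least size is $2^{\Theta(m)}$, even if real roots of arbitrary polynomials may be extracted. The same lower bounds hold for formulas deciding the feasibility of linear programs. The main tool is a zero estimate for towers of algebraic functions that is polynomial in the sum of the degrees of the steps, although the total degree may be exponential.

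**Keywords.** Multicriteria optimization, Pareto critical point, Descent directions, Formula size, Radicals, Linear programming.

## 1 Introduction

Consider the unconstrained multicriteria problem

$$(P)\qquad \min_{x\in\mathbb R^n}\big(F_1(x),\dots,F_m(x)\big),$$

with continuously differentiable criteria. At each iterate, a descent method for (P) needs a vector $d$ such that

$$\langle g_i,d\rangle<0,\qquad i=1,\dots,m, \tag{1}$$

where $g_i$ is the gradient of $F_i$. Since the work of Mukai [17] and of Fliege and Svaiter [11], this vector has usually been obtained from an optimization subproblem. This is also the case for the conjugate gradient methods of [14, 15].

Elboulqe and El Maghri [10, Proposition 2.1] avoid the subproblem when $m=2$. Their three-term direction is given by a few inner products and a case distinction, and it satisfies (1) at every noncritical iterate, whatever the line search. It is natural to ask whether a comparable formula exists for any number of criteria.

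Finding the steepest descent direction is at least as hard as linear programming [7], but this gives no unconditional lower bound. Such bounds are known for the *depth* of algebraic computations. Cucker [6] separated parallel from sequential time over the reals, and Mulmuley [18] proved polynomial lower bounds on the parallel time of flow problems, for machines without bit operations or radicals. Seiller, Pellissier and Léchine [20] combine his approach with Ben-Or's treatment of divisions and square roots [2] in order to exclude polylogarithmic time on real machines.

For rational expressions, depth bounds yield size bounds by Brent's balancing theorem [5]. Balancing is not available for the formulas considered here, and the usual counting arguments meet two obstacles. The $k$-th iterate of $u\mapsto|2u-1|$ has size $O(k)$ but $2^k$ pieces. A sum of $k$ square roots can have size $O(k)$ but algebraic degree $2^k$.

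We overcome both obstacles. For $n\ge m$, and for formulas that must satisfy (1) on every input where this is possible, we prove the following.

- Every formula by radicals, with absolute values and case distinctions nested arbitrarily, has size at least $2^{cm^{1/5}}$ (Theorem 2.2).
- Suppose that operations other than sums and products are nested to depth at most $\rho$. Then the size is at least $2^{cm/(\rho+1)^2}$, even if real roots of arbitrary polynomials are allowed (Theorem 2.1). For fixed $\rho\ge1$ and $n=m$, this is sharp up to the constant in the exponent.

To our knowledge, no superpolynomial size bound was previously known in the first model, either for descent directions or for linear programming. Section 3 treats schemes that reuse intermediate results, as well as radical-free formulas that need only work on almost every input.

Logarithms are to base 2. The letters $c,C,C_0$ denote positive absolute constants, and $c,C$ may change between statements.

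## 2 Explicit descent formulas

Write $G=(g_1,\dots,g_m)\in\mathbb R^{n\times m}$, with $m,n\ge2$. We call $G$ *critical* if (1) has no solution. By the theorem of the alternative, this means that

$$G\lambda=0\quad\text{for some }\lambda\ge0,\ \lambda\neq0. \tag{2}$$

Let $g^*$ be the point of least norm in the convex hull of the $g_i$. The steepest descent direction is $-g^*$, and it vanishes exactly when $G$ is critical.

### 2.1 Formulas and an exponential scheme

A *formula by radicals* is a finite tree whose leaves are entries of $G$ or real constants. Its other nodes are binary sums, binary products and *unary nodes*. A unary node applies a function $\varphi$ which, on each of the half-lines $u>0$ and $u<0$, has the form

$$\varphi(u)=a|u|^r,\qquad a\in\mathbb R,\quad r\in\{-1,0,1,\tfrac12,\tfrac13,\dots\}. \tag{3}$$

The parameters may differ on the two half-lines, and $\varphi(0)$ is arbitrary. This covers reciprocals, radicals, absolute values, positive parts, signs and indicators of inequalities.

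An *algebraic formula* may also contain *root nodes*. A root node of degree $e$ has children $a_1,\dots,a_e$ and a fixed index $j$. It returns the $j$-th smallest real root of $Y^e+a_1Y^{e-1}+\dots+a_e$, counted with multiplicity, or $0$ if there is no such root.

The *size* is the number of nodes, except that a root node of degree $e$, or a unary node whose highest radical is an $e$-th root, counts $e$. The *nesting depth* is the largest number of unary and root nodes on a path from a leaf to the top. A *descent formula* is a list of $n$ formulas whose values $d(G)$ satisfy (1) for every noncritical $G$. Its size is the sum of the $n$ sizes.

Maxima, minima and case distinctions need no nodes of their own. Indeed, $\max(u,v)=v+(u-v)_+$, and "$v$ if $u>0$, otherwise $w$" equals both

$$\mathbf 1_{u>0}\,v+\mathbf 1_{u\le0}\,w\qquad\text{and}\qquad w+\mathbf 1_{u>0}\,(v-w).$$

Using these identities and their symmetric versions, we need only duplicate a smallest child. For two or more sizes $s_i$ we have $\sum s_i^2+\min s_i^2\le(\sum s_i)^2$. By induction, the translation changes size $s$ into size $O(s^2)$, which affects only the constants in our bounds.

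We first record the formula obtained by enumerating active sets.

**Proposition 2.1** *The vector $g^*$ has a formula by radicals of nesting depth 2 and size $2^{m+O(\log^2m)}n^2$. There is a descent formula of nesting depth 1 with the same size bound.*

**Proof** For each nonempty $I\subset\{1,\dots,m\}$, let $G_I$ be the corresponding submatrix, $\Gamma_I=G_I^TG_I$ and $\omega_I=\operatorname{adj}(\Gamma_I)\mathbf 1$. Put $\iota_I=1$ if

$$\det\Gamma_I>0,\qquad \omega_I\ge0,\qquad \langle g_i,G_I\omega_I\rangle\ge\det\Gamma_I\quad(i=1,\dots,m),$$

and $\iota_I=0$ otherwise. If $\iota_I=1$, then $g=G_I\omega_I/\langle\mathbf 1,\omega_I\rangle$ lies in the convex hull and satisfies $\langle g_i,g\rangle\ge\|g\|^2>0$ for all $i$. Hence $g=g^*$.

Conversely, if $g^*\ne0$, write it as a positive convex combination of affinely independent vectors $g_i$, $i\in I$. They lie in the hyperplane $\langle g^*,\cdot\rangle=\|g^*\|^2$, so they are linearly independent. The coefficient vector is a positive multiple of $\omega_I$, and $\iota_I=1$. With the convention $1/0=0$, we obtain

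$$g^*=\frac{\sum_I\iota_I\,G_I\omega_I}{\sum_I\iota_I\,\langle\mathbf 1,\omega_I\rangle}.$$

The negative of the numerator is a descent formula of nesting depth 1. The size bound follows because determinants of order at most $m$ have division-free formulas of size $m^{O(\log m)}$ [4]. □

### 2.2 A zero estimate for towers

Let $\xi=(\xi_1,\dots,\xi_N)$. An element $y$ of a commutative ring containing $\mathbb R[\xi]$ has *height at most $h$*, where $h$ is a nonnegative integer, if it satisfies an equation

$$y^k+p_1y^{k-1}+\dots+p_k=0,\qquad p_i\in\mathbb R[\xi],\quad \deg p_i\le ih.$$

Equivalently, $yX^h$ is integral over $\mathbb R[X,\xi_1X,\dots,\xi_NX]$. The usual properties of integral elements give three rules:

- the height of a sum is at most the largest height of its terms;
- the height of a product is at most the sum of the heights of its factors;
- a root of a monic polynomial whose $i$-th coefficient has height at most $ih$ has height at most $h$.

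Let $U\subset\mathbb R^N$ be open and convex. A *tower of weight $h$* on $U$ is a list of real-analytic functions $z_1,\dots,z_r$ of height at most $h$, such that $z_i$ is a root of a monic polynomial of degree $e_i$ over $\mathbb R[\xi,z_1,\dots,z_{i-1}]$, with $\sum e_i\le h$. An *$h$-function* is an element of $\mathbb R[\xi,z_1,\dots,z_r]$ of height at most $h$. These notions are preserved by affine changes of coordinates and by restriction to affine subspaces meeting $U$.

The algebraic degree of an $h$-function can be exponential in $h$. We shall prove that it nevertheless vanishes on few lines of a grid. For this we use the following standard facts about a smooth complex projective surface $S$ with canonical class $K_S$ [1, 13]. Here $\chi$ is the topological Euler characteristic.

- (S1) If $H^2>0$, then $\Gamma^2H^2\le(\Gamma\cdot H)^2$ for every divisor $\Gamma$ (Hodge index theorem).
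- (S2) We have $\chi(S)\le12(1+h^0(K_S))-K_S^2$ (from Noether's formula).
- (S3) A reduced curve $B\subset S$ satisfies $\chi(B)=-(K_S+B)\cdot B+\sum_p\mu_p(B)$, where the $\mu_p$ are its Milnor numbers. If $B=B_1+B_2$, then $\sum_p\mu_p(B)\ge B_1\cdot B_2$.
- (S4) The closed cone of curves is generated by its part on which $K_S\ge0$ and by irreducible curves $E$ with $-3\le K_S\cdot E<0$ (cone theorem).

Given an extension $\mathbb K$ of degree $D$ of $\mathbb C(u,w)$, let $S$ be the minimal resolution of the normalization of $\mathbb P^2$ in $\mathbb K$. Let $f:S\to\mathbb P^2$ be the induced map and $H$ the pullback of the class of a line. Then $H^2=D$. By minimality, every curve $E$ contracted by $f$ satisfies $K_S\cdot E\ge0$.

A line $\ell$ is *unramified* if every noncontracted component of $f^*\ell$ has multiplicity one. All but finitely many lines are unramified.

The next lemma combines two classical ideas: numerical connectedness through the Hodge index theorem [19], and the relation between Milnor numbers and multiplicities of dual varieties [8]. What matters for us is that both of its bounds are proportional to $D$.

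**Lemma 2.1** *Suppose that $K_S\cdot H\le\eta D$ for an integer $\eta\ge1$. There is an effective divisor $\Delta$ in the dual plane, of degree at most $80\eta^2D$, with the following property. If $\ell$ is unramified and $B_1$ is a component of $f^*\ell$ with $H\cdot B_1=\theta D$, then*

$$\operatorname{mult}_\ell\Delta\ge\theta(1-\theta)D .$$

**Proof** The preimage of a general line is a smooth irreducible curve with Euler characteristic $\chi_0=-K_S\cdot H-D$. Define the constructible function

$$\mu(\ell)=\chi(f^{-1}(\ell))-\chi_0$$

on the dual plane.

We first bound $\mu$ from below. For unramified $\ell$, write $f^*\ell=B+M$, where $B$ is the reduced curve and $M\ge0$ is supported on contracted curves. Then $H\cdot M=0$, $K_S\cdot M\ge0$ and $M^2\le0$. Put $B_2=B-B_1$. By (S3),

$$\mu(\ell)=K_S\cdot M-M^2+\sum_p\mu_p(B)\ge-M^2+B_1\cdot B_2 .$$

Applying (S1) to $B_1-B_2$ gives

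$$D+M^2-4B_1\cdot B_2\le(2\theta-1)^2D .$$

Together, these inequalities yield

$$\mu(\ell)\ge\theta(1-\theta)D\ge0. \tag{4}$$

We next construct $\Delta$. There are irreducible curves $\Gamma_i$ in the dual plane such that, outside a finite set, $\mu$ equals a constant $\mu_i$ on $\Gamma_i$ and vanishes elsewhere. By (4), the divisor $\Delta=\sum\mu_i\Gamma_i$ is effective.

Suppose that $p\in\mathbb P^2$ has exactly $D$ preimages. Computing the Euler characteristic of $\{(y,\ell):p\in\ell,\ f(y)\in\ell\}$ through its two projections gives

$$\sum_{\ell\ni p}\mu(\ell)=\chi(S)+D-2\chi_0 . \tag{5}$$

For general $p$, the left side is $\deg\Delta$.

Now let $\ell$ be unramified and let $p$ be a general point of $\ell$, so that (5) still applies. The lines through $p$ form a general line through the point $\ell$ of the dual plane. Away from $\ell$, this line meets $\Gamma_i$ in $\deg\Gamma_i-\operatorname{mult}_\ell\Gamma_i$ distinct points and avoids the finite exceptional set. Thus the left side of (5) is also $\mu(\ell)+\deg\Delta-\operatorname{mult}_\ell\Delta$. It follows that $\operatorname{mult}_\ell\Delta=\mu(\ell)$, and (4) gives the multiplicity bound.

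It remains to bound $\deg\Delta=\chi(S)+3D+2K_S\cdot H$. An irreducible curve $E$ with $K_S\cdot E<0$ is not contracted, so $H\cdot E\ge1$. By (S4), $K_S+3H$ is nef. Its square is therefore nonnegative, that is,

$$-K_S^2\le6K_S\cdot H+9D .$$

The divisor $K_S-(\eta+1)H$ has negative intersection with $H$, hence no sections. Restricting $K_S-jH$ to the preimage of a general line, for $j=0,\dots,\eta$, gives

$$h^0(K_S)\le(\eta+1)(\eta D+1)\le4\eta^2D .$$

By (S2), $\deg\Delta\le12+48\eta^2D+8\eta D+12D\le80\eta^2D$. □

**Proposition 2.2** *Let $A\not\equiv0$ be an $h$-function on an open convex set $U\subset\mathbb R^2$, with $h\ge1$. Let $\Omega\subset\mathbb R$ have $L$ elements, and let $v\ne0$. There are at most $162h^5L$ pairs $(\alpha,\beta)\in\Omega^2$ for which the line $w=\alpha u+\beta v$ meets $U$ and $A$ vanishes identically on the intersection.*

**Proof** Let $z_1,\dots,z_r$ be a tower for $A$. Complex-valued analytic functions on $U$ form an integral domain, so we have fields

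$$\mathbb K_i=\mathbb C(u,w,z_1,\dots,z_i),\qquad D_i=[\mathbb K_i:\mathbb K_0]\le e_iD_{i-1}.$$

Consider the surface associated with one of them, and write $D=D_i$. Call an irreducible curve $E$ on it *affine* if $f(E)$ is a curve other than the line at infinity $\ell_\infty$.

A nonzero $y\in\mathbb K_i$ of height at most $a$ has no pole along an affine curve. Along the noncontracted curves over $\ell_\infty$, its poles are bounded by $af^*\ell_\infty$. Intersecting its divisor with $H$ gives

$$\sum_{E\ \text{affine}}\operatorname{ord}_E(y)\,H\cdot E\le aD. \tag{6}$$

Let $P_l$ be the minimal polynomial of $z_l$ over $\mathbb K_{l-1}$, and let $J=\prod_{l\le i}P_l'(z_l)$. Each $P_l'(z_l)$ is a product of fewer than $e_l$ differences of conjugates of $z_l$. Hence $J\ne0$ has height at most $h^2$.

The different of $\mathbb K_l/\mathbb K_{l-1}$ divides $P_l'(z_l)$, and differents multiply in towers [21, Chapter III]. The ramification index $\epsilon_E$ of an affine curve therefore satisfies $\epsilon_E-1\le\operatorname{ord}_E(J)$. By (6),

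$$\sum_{E\ \text{affine}}(\epsilon_E-1)\,H\cdot E\le h^2D. \tag{7}$$

The corresponding sum over $\ell_\infty$ is at most $D$. Since $K_S+3H$ is the class of the ramification divisor, Lemma 2.1 applies with $\eta=h^2$.

Call a line *inert* in $\mathbb K_i$ if it is unramified and has only one noncontracted curve above it. Every line is inert in $\mathbb K_0$. We count the grid lines that are inert in $\mathbb K_{i-1}$ but not in $\mathbb K_i$. For a noncontracted curve $E$ above such a line, $H\cdot E$ is its residue degree. Residue degrees multiply in towers, so

$$H\cdot E\ge D_{i-1}\ge D/e_i .$$

By (7), at most $e_ih^2$ of these lines are ramified.

Each of the others has at least two noncontracted curves above it. For one of these curves, both $\theta$ and $1-\theta$ are at least $1/e_i$, so

$$\operatorname{mult}_\ell\Delta\ge D/(2e_i).$$

The numbers $\alpha,\beta$ are affine coordinates on the dual plane. The multiplicities of a nonzero bivariate polynomial of degree $\delta$ at the points of $\Omega^2$ sum to at most $\delta L$ [9]. Thus the number of these lines is at most

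$$\frac{80h^4D\,L}{D/(2e_i)}=160e_ih^4L .$$

Summing over $i$, all but at most $h^3+160h^5L$ grid lines are inert in $\mathbb K_r$.

Finally, suppose that $A$ vanishes on $\ell\cap U\ne\emptyset$, with $\ell$ inert in $\mathbb K_r$. The characteristic equation of $A$ shows that its norm is a polynomial lying in $A\,\mathbb C[u,w,A]$. The norm therefore vanishes on $\ell$. Hence $\operatorname{ord}_E(A)>0$ for the unique noncontracted curve $E$ above $\ell$, and $H\cdot E=D_r$. By (6), there are at most $h$ such lines. The total is at most $h+h^3+160h^5L\le162h^5L$. □

### 2.3 The test gradients

We now construct gradients depending affinely on a few parameters. Within their critical set, one can escape several times in succession from the zeros of any short list of $h$-functions. The construction uses folding as in [3], with moduli produced by earlier folds. It is a continuous relative of the iterated remainders of [12].

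**Proposition 2.3** *Let $R\ge1$ and $h\ge2$ be integers, and suppose that $\min(m,n)\ge C_0R^2\log h$. Put $N=2R+1$. There are an affine map $\xi\mapsto G(\xi)$ from $\mathbb R^N$ to $\mathbb R^{n\times m}$ and sets $Z_0=\{0\},Z_1,\dots,Z_R\subset\mathbb R^N$ with the following properties.*

*(i) If $\xi^*\in Z_R$, then $G(\xi^*)$ satisfies (2) with $\lambda_1>0$. Every neighbourhood of $\xi^*$ contains a point $\xi$ with $G(\xi)$ noncritical.*

*(ii) Let $j<R$, and let $U$ be a ball centred at a point of $Z_j$. Given at most $h$ nonzero $h$-functions on $U$, there is a point of $U\cap Z_{j+1}$ at which none of them vanishes.*

**Proof** Let $L=2^\nu$ be the least power of two exceeding $162h^6$, and let $\Omega=\{1,3,\dots,2L-1\}$. Let $W_\tau$ apply successively the maps

$$r\mapsto|r-2^\kappa\tau|,\qquad \kappa=\nu,\nu-1,\dots,0 .$$

For $\tau\ge0$ and $0\le r\le2L\tau$, induction on $\nu$ shows that $W_\tau(r)$ is the distance from $r$ to $\tau\Omega$. Define

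$$\tau_1=\xi_1,\qquad \tau_l=W_{\tau_{l-1}}\circ\dots\circ W_{\tau_1}(\xi_l),\quad l=2,\dots,N .$$

Let $\mathcal L$ be the set of unit lower triangular $N\times N$ matrices whose entries below the diagonal lie in $\Omega$. We claim that

$$\tau(\Lambda t)=t\quad\text{if }\Lambda\in\mathcal L,\quad t_N\ge0,\quad t_i\ge2Lt_{i+1}\ \ (i<N). \tag{8}$$

Assume that $\tau_i=t_i$ for $i<l$, and put $r_i=\sum_{i\le i'\le l}\Lambda_{li'}t_{i'}$. Backward induction gives $0\le r_i\le2Lt_i$. Thus, for $i<l$, we have $r_i=\Lambda_{li}t_i+r_{i+1}$ with $0\le r_{i+1}\le t_i$, and so $W_{t_i}(r_i)=r_{i+1}$. Since $r_1=\xi_l$ and $r_l=t_l$, this proves (8). Set

$$Z_j=\{\Lambda t:\ \Lambda\in\mathcal L,\ \ t_i>2Lt_{i+1}\text{ for }i\le2j,\ \ t_i=0\text{ for }i>2j\}.$$

(i) The computation of $\tau_N$ uses $k=(\nu+1)N(N-1)/2$ absolute values. We can write it as

$$y_i=\Big|a_i(\xi)+\sum_{j<i}B_{ij}y_j\Big|,\qquad i=1,\dots,k,\qquad y_k=\tau_N,$$

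where $a$ is linear and $B$ is a constant strictly lower triangular matrix. Choose a positive vector $b$ with $b_j>2\sum_{i>j}|B_{ij}|b_i$ for all $j$. In the unknown $\lambda=(\lambda_1,p,q,p',q')\in\mathbb R_+^{4k+1}$, consider the system

$$\begin{aligned}
p-q&=\lambda_1a(\xi)+B(p+q), & p'+q'&=\lambda_1b+B^T(p'-q'),\\
\langle b,p+q\rangle&=\langle a(\xi),p'-q'\rangle, & p_k+q_k&=0 .
\end{aligned} \tag{9}$$

It has the form $G(\xi)\lambda=0$, with $G$ affine, $2k+2$ rows and $4k+1$ columns. Both numbers are at most $C_0R^2\log h$ for a suitable $C_0$. We reach the format $n\times m$ by adding zero rows and repeating the first column, which does not affect criticality.

If $\lambda_1=0$, backward induction in the second equation of (9) gives $p'=q'=0$, and the third gives $p=q=0$. A nonzero solution can therefore be scaled so that $\lambda_1=1$. Backward induction then gives $0<p_j'+q_j'<2b_j$ for all $j$. The first two equations imply

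$$\langle b,p+q\rangle-\langle a(\xi),p'-q'\rangle=2\langle p',q\rangle+2\langle q',p\rangle. \tag{10}$$

The third equation thus forces $p_jq_j=0$ for every $j$. Consequently $p+q=y$, and the last equation says that $\tau_N=0$.

Conversely, suppose that $\tau_N=0$. Take $\lambda_1=1$, and let $p,q$ be the positive and negative parts of $a(\xi)+By$. Solve the second equation backwards, setting $q_j'=0$ when $q_j=0$, and $p_j'=0$ otherwise. The same induction shows that the solution is nonnegative, and (10) gives the third equation.

Hence $G(\xi)$ is critical exactly when $\tau_N(\xi)=0$, and then we can take $\lambda_1=1$. By (8), this holds on $Z_R$ and fails when $t_N$ is made slightly positive.

(ii) Let the centre of $U$ be $\Lambda t^*$. Let $\Lambda'$ have the same first $2j$ columns as $\Lambda$. Let its other columns be those of the identity, except for an entry 1 in position $(2j+2,2j+1)$. Introduce coordinates by

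$$\xi=\Lambda'(t_1,\dots,t_{2j},u,v,w_{2j+3},\dots,w_N)^T .$$

At the centre, $u$, $v$ and all the $w_l$ vanish. We impose, one at a time, equations

$$w_l=\alpha_lu+\beta_lv,\qquad(\alpha_l,\beta_l)\in\Omega^2, \tag{11}$$

in such a way that none of the given functions becomes identically zero.

To see that the next equation can be chosen, take one of the functions $A$, restricted to the subspace obtained so far. Choose a point very close to the centre with $A\ne0$ and $v\ne0$, and freeze all its coordinates except $u$ and $w_l$. In the resulting plane, every line (11) meets $U$. By Proposition 2.2, the function $A$ excludes at most $162h^5L$ pairs. All the functions together exclude at most $162h^6L<L^2$ pairs, so a choice remains.

The final subspace is spanned by the first $2j+2$ columns of a matrix in $\mathcal L$. Its points near the centre with $u>2Lv>0$ form a nonempty relatively open subset of it, contained in $U\cap Z_{j+1}$. The product of the given functions is analytic and not identically zero on the part of the subspace lying in $U$. It is therefore nonzero at one of these points. □

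We refer to an application of (ii) as a *move*, and to the functions given as its *test functions*. Since $U$ can be arbitrarily small, a move preserves any property already known to hold throughout a neighbourhood of the current point.

### 2.4 Size analysis

After substituting $G(\xi)$, the leaves of a formula are affine functions of $\xi$. Having *constant sign* will mean being everywhere positive, everywhere negative or identically zero. A formula is *settled* on a ball if two conditions hold there:

- the argument of each unary node has constant sign;
- each root node is either identically zero or an analytic root of its polynomial.

**Lemma 2.2** *The value of a settled formula of size $s$ is $p/q$, where $p,q$ are $s$-functions from a common tower and $q$ is nowhere zero.*

**Proof** We argue by induction, bounding heights by the number of leaves and concatenating the towers of the children. Leaves, sums and products follow from the rules for heights.

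A unary node with argument $p/q$ returns a constant, a multiple of $p/q$ or $q/p$, or a multiple of $|p/q|^{1/e}$. In the nonconstant cases, $p$ is nowhere zero. In the last case, adjoin $z=q|p/q|^{1/e}$, which satisfies $z^e=\pm pq^{e-1}$.

For a nonzero root node with value $y$ and children $a_l=p_l/q_l$, put $q=\prod q_l$ and adjoin $z=qy$. It is a root of

$$Y^e+\sum_{l=1}^eq^la_lY^{e-l}. \tag{12}$$

The $l$-th coefficient of (12) lies in the ring generated so far, and its height is at most $l$ times the number of leaves. In both cases, the degree of the new step is charged to the node. □

Let $d$ be a descent formula of size $s$, and put

$$\Phi(\xi)=\langle g_1(\xi),d(G(\xi))\rangle .$$

This is a single formula with affine leaves, of the same nesting depth as $d$. Its size is at most $s+3n$, hence at most $s_1:=4s$.

**Lemma 2.3** *There is no point of $Z_R$ near which $\Phi$ is settled and has constant sign.*

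**Proof** Near such a point $\xi^*$, the direction $d$ would be continuous. Approaching $\xi^*$ through noncritical inputs gives $\langle g_i,d\rangle\le0$ at $\xi^*$ for all $i$. It also shows that the constant sign of $\Phi$ is negative. Since $\lambda_1>0$, this contradicts $\sum_i\lambda_ig_i(\xi^*)=0$. □

**Theorem 2.1** *Every algebraic descent formula of nesting depth $\rho$ has size at least*

$$2^{\,c\min(m,n)/(\rho+1)^2}.$$

**Proof** Take $h=s_1^3$ and $R=\rho+1$, and suppose that Proposition 2.3 applies. We show that after $j\le\rho$ moves, all subformulas of $\Phi$ of nesting depth at most $j$ are settled on a ball $U$ about the current point. This is clear for $j=0$.

Consider the unary and root nodes whose subformulas have nesting depth $j+1$. Their children are settled. For a unary node, use the numerator of its argument as a test function, unless it is identically zero.

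For a root node, let $k$ be the largest number of distinct complex roots of (12) on $U$, and let $\pi_i$ be the power sums of its roots. Use the test function

$$\det(\pi_{i+i'})_{0\le i,i'<k}.$$

It is a polynomial in the coefficients of (12), of height at most $k(k-1)s_1\le h$. By the Vandermonde factorization, it is nonzero exactly where there are $k$ distinct roots. Near such a point, these roots are analytic and have constant multiplicities. The real ones stay real and keep their order, and the others stay nonreal.

One move with these test functions therefore completes the induction step. After $\rho$ moves, $\Phi$ is settled. A last move, with its numerator as test function if it is nonzero, gives $\Phi$ constant sign. This contradicts Lemma 2.3.

Thus $\min(m,n)<C_0(\rho+1)^2\log s_1^3$, which proves the theorem because $s\ge2$. □

We now remove the restriction on nesting for formulas by radicals. The aim is to settle a long path of the tree in logarithmically many moves. The doubling used here is in the spirit of parallel tree contraction [16], but the formula itself is never rebalanced.

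Fix a path of $\Phi$ starting at a leaf, and number its nodes $1,2,\dots$ upwards. Add a position $0$ with value $0$. The value at each position is obtained from the preceding value $u$ by one of the maps

$$u\mapsto u+b(\xi),\qquad u\mapsto u\,b(\xi),\qquad u\mapsto\varphi(u). \tag{13}$$

The first step adds the leaf. In later steps, $b$ is the value of a subformula attached to the path. Assume that these attached subformulas are settled and have constant sign near $\xi^*$.

A *run* starts at a position $i\ge1$ with $u_i=t$ or $u_i=-t$, where $t>0$ is a new variable, and continues by (13). We also include the *true run*, which starts at position $0$ with $u_0=0$ and gives the actual values of the nodes.

A term $u_k(\xi,t)$ of a run is *regular at $\xi^*$* if there are a ball $U$ about $\xi^*$ and a number $\delta>0$ such that:

- $u_k$ has constant sign on $U\times(0,\delta)$;
- as $t\downarrow0$, $u_k$ tends uniformly on $U$ to a limit $\bar u_k$ that is identically $0$, identically $+\infty$, identically $-\infty$, or finite, continuous and nowhere zero.

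The first term of each run is regular. A term that is regular at $\xi^*$ is regular at all nearby points.

**Lemma 2.4** *Suppose that all terms preceding $u_k$ in a run are regular at $\xi^*$. Then $u_k$ is continuous on some $U\times(0,\delta)$. If $u_k$ is not regular at $\xi^*$, it tends uniformly near $\xi^*$ to the value $\bar u_k$ of a settled formula of size at most $s_1$, with $\bar u_k(\xi^*)=0$ and $\bar u_k\not\equiv0$.*

**Proof** The preceding terms and the multipliers in (13) have constant sign on some $U\times(0,\delta)$. Each step therefore uses a fixed branch, which gives continuity. It also follows that $t\mapsto u_k(\xi,t)$ is constant for all $\xi\in U$, strictly increasing for all $\xi\in U$, or strictly decreasing for all $\xi\in U$.

After shrinking $U$, we claim that each term up to $u_k$ has a uniform limit that is identically $\pm\infty$ or is the value of a settled formula. This formula is the subformula at that position, possibly with one node of the path replaced by a constant. The claim follows by induction.

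- A sum or a product applied to a finite limit preserves this form. Applied to an infinite limit, it gives an infinite limit, or zero if the multiplier is identically zero.
- A unary node applied to a finite, nowhere zero limit preserves this form.
- A unary node applied to a term of constant sign with limit $0$ or $\pm\infty$ gives, by (3), a constant or infinite limit.

If $\bar u_k$ is infinite or $\bar u_k(\xi^*)\ne0$, then $u_k$ is regular. If $\bar u_k\equiv0$, monotonicity in $t$ shows that $u_k$ has constant sign, so it is again regular. Only the stated case remains. □

We can now prove the main result.

**Theorem 2.2** *Every descent formula by radicals, whatever its nesting depth, has size at least*

$$2^{\,c\min(m,n)^{1/5}}.$$

**Proof** Put

$$h=3s_1,\qquad R=(\lfloor\log s_1\rfloor+1)\,\lceil\log(s_1+1)\rceil,$$

and suppose that Proposition 2.3 applies.

Join each internal node of $\Phi$ to a child whose subformula has the most nodes. This partitions the tree into heavy paths [22]. Give a path rank $0$ if no other path is attached below it. Otherwise, give it rank one more than the largest rank attached to it. An attached subformula has fewer than half as many nodes as the subformula of its parent, so all ranks are at most $\log s_1$.

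We process the ranks in increasing order. Suppose that all nodes on paths of smaller rank have constant sign near the current point. Then Lemma 2.4 applies to the paths of the current rank, which together have at most $3s_1$ runs. We claim the following.

*If the first $l$ terms of every run are regular at the current point $\xi^*$, then after one move the first $2l$ terms of every run are regular.* For a shorter run, each statement refers to all its terms.

Choose $U$ and $\delta$ so that, in every run, the terms preceding the first irregular term are continuous and satisfy the definition of regularity on $U\times(0,\delta)$. If a run has no irregular term, we require this of all its terms.

Consider a run that starts at position $i$ and whose first irregular term is $u_k$. Then $k\ge i+l$. By Lemma 2.4, we may shrink $U$ so that $|\bar u_k|<\delta$ on $U$. By Lemma 2.2, the numerator of $\bar u_k$ is a nonzero $s_1$-function. Make one move, using these numerators for all such runs, and let $\xi'\in U$ be the new point.

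The terms preceding $u_k$ remain regular at $\xi'$. Since $0<|\bar u_k(\xi')|<\delta$, for $(\xi,t)$ near $(\xi',0)$ the term $u_k$ has a fixed nonzero sign, and $|u_k|$ lies in a compact subinterval of $(0,\delta)$. Let $u'$ be the run that starts at position $k$ with this sign. For $k\le k'<k+l$, we have

$$u_{k'}(\xi,t)=u'_{k'}\big(\xi,|u_k(\xi,t)|\big).$$

By hypothesis, $u'_{k'}$ is continuous and has constant sign on $U\times(0,\delta)$. Thus $u_{k'}$ has constant sign near $(\xi',0)$ and tends uniformly to $u'_{k'}(\xi,|\bar u_k(\xi)|)$. This limit is identically zero, or continuous and nowhere zero. Hence $u_{k'}$ is regular at $\xi'$. Since $k+l-i\ge2l$, the claim follows.

Starting with $l=1$, after $\lceil\log(s_1+1)\rceil$ moves all terms of all runs are regular. The true runs then show that every node on a path of the current rank has constant sign.

After $R$ moves, every node of $\Phi$ has constant sign near a point of $Z_R$. This contradicts Lemma 2.3. Therefore

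$$\min(m,n)<C_0R^2\log h\le C\log^5s ,$$

which completes the proof. □

## 3 Consequences and comparison

Proposition 2.1 and Theorem 2.1 show that, for $n=m$ and each fixed bound $\rho\ge1$ on the nesting depth, the least size of a descent formula is $2^{\Theta(m)}$.

Convexity does not help, since every $G$ is the matrix of gradients at $0$ of the criteria $\langle g_i,x\rangle+\frac12\|x\|^2$. Nor does memory help a scheme that, like the one in [10], guarantees descent for arbitrary new noncritical gradients. The earlier gradients and directions can be frozen as constants.

The proofs also apply to a single formula that is positive exactly when the linear system (2) is infeasible. Taken in place of $\Phi$, it would have constant sign near a point of $Z_R$, contrary to Proposition 2.3(i). Both theorems therefore hold for linear programming feasibility.

The next consequence concerns schemes that name and reuse intermediate quantities.

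**Corollary 3.1** *Let $n=m$. Consider a scheme that returns a solution of (1) for every noncritical $G$ in $T$ rounds. Each round may compute any number of quantities, each by a fixed algebraic formula of size at most $\sigma$ and nesting depth at most 2 in the entries of $G$ and the results of earlier rounds. Then*

$$m\le C\,T^2(T\log\sigma+\log m).$$

**Proof** Substitution gives a descent formula of size at most $m\sigma^T$ and nesting depth at most $2T$. Apply Theorem 2.1. □

For example, allow in each round any number of determinants, nonsingular linear systems and symmetric eigenvalue computations of order at most $m$. Allow also any number of steepest descent subproblems involving at most $k$ vectors. By [4] and Proposition 2.1, we can take $\log\sigma=O(k+\log^2m)$, and so

$$T\ge c\left(\frac{m}{k+\log^2m}\right)^{1/3}.$$

In particular, for large $m$, bicriteria formulas cannot be combined in polylogarithmically many rounds to handle $m$ criteria.

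Our theorems require correctness on all noncritical inputs, and some such requirement is necessary. If the gradients are linearly independent, $-G(G^TG)^{-1}\mathbf 1$ satisfies (1). Convergence proofs, however, commonly need a quantitative form of descent, such as the angle condition

$$d\ne0,\qquad \langle g_i,d\rangle\le-\gamma\|g^*\|\,\|d\|,\qquad i=1,\dots,m. \tag{14}$$

For formulas without radicals, this condition restores the lower bound even on generic inputs.

**Proposition 3.1** *Let $n\ge m$ and $\gamma>0$. Suppose that a vector formula has no root nodes, uses only the exponents $-1,0,1$ in (3), and satisfies (14) for almost every $G$. Then it obeys the bound of Theorem 2.1.*

**Proof** The matrices on which (14) fails and the matrices of rank less than $m$ form a semialgebraic null set. They lie in the zero set of a nonzero polynomial. Choose a matrix $E$ at which the top homogeneous part of this polynomial is nonzero. For each fixed $\xi$, the matrix $G(\xi)+\varepsilon E$ then has rank $m$ and satisfies (14) for all small $\varepsilon>0$.

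Repeat the proof of Theorem 2.1 with these inputs, on sets $U\times(0,\delta)$. All numerators and denominators are now polynomials in $(\xi,\varepsilon)$. For each nonzero numerator, use its lowest nonzero coefficient in $\varepsilon$ as the test function. After $\rho$ moves, $d=\mathbf p/q$, where $\mathbf p$ and $q$ are polynomial of degree at most $s$.

Let $g_1$ now denote the perturbed first column. Make a last move with the lowest coefficients of the nonzero polynomials $\langle g_1,\mathbf p\rangle$ and $\|\mathbf p\|^2$. At the resulting point $\xi^*\in Z_R$,

$$\frac{\langle g_1,d\rangle^2}{\|d\|^2}=\varepsilon^\kappa\psi(\xi,\varepsilon),$$

where $\kappa$ is an integer and $\psi$ is continuous and positive near $(\xi^*,0)$.

At a nearby $\xi$ with $G(\xi)$ noncritical, (14) keeps the left side between two positive constants as $\varepsilon\downarrow0$. Hence $\kappa=0$. At $\xi^*$, the perturbed columns satisfy

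$$\sum_i\lambda_i\langle g_i,d\rangle=O(\varepsilon)\|d\|,$$

with nonpositive terms and $\lambda_1>0$. The left side of the preceding identity therefore tends to zero, a contradiction. □

Compared with the parallel time bounds of [6, 18, 20], Theorem 2.2 bounds size with no restriction on depth, and Corollary 3.1 admits arbitrary real roots and any number of operations per round. Several questions remain open. We do not know whether the exponent $1/5$ can be raised to $1$, or whether Proposition 3.1 extends to radicals. Our results do not cover transcendental operations, and they give no superpolynomial bound on the running time of iterative algorithms for the subproblem.
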